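# SEQUENTIAL DESIGN IN NONPARAMETRIC REGRESSION UNDER THE LARGE-DEVIATIONS MINIMAXITY CRITERION

Claude

*Autonomous unpublished manuscript*

A periodic Hölder regression function is estimated in supremum norm from $n$ observations, and procedures are compared by the worst-case probability that the error exceeds a fixed threshold. For a known symmetric log-concave noise density, we find the exact exponential rate of this probability when the design points may be chosen sequentially. The rate has a closed form for smoothness at most one. For every smoothness, the equidistant design is optimal if and only if the noise is Gaussian. For some bounded noises with finite Fisher information, sequential design improves the exponent by a factor that tends to infinity as the threshold decreases.

## 1. Introduction

Let a function $f$ on the circle $\mathbb T=\mathbb R/\mathbb Z$ be observed through

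$$Y_i=f(X_i)+\xi_i,\qquad i=1,\dots,n. \tag{1}$$

Throughout the paper the $\xi_i$ are i.i.d. with a known density $p=e^{-\varphi}$, where $\varphi:\mathbb R\to(-\infty,\infty]$ is even, convex and lower semicontinuous. Put $a=\sup\{y:p(y)>0\}\le\infty$. The function $f$ belongs to the class $\Sigma=\Sigma(\gamma,L,B)$ of 1-periodic functions with

$$|f(t)|\le B,\qquad |f^{(k)}(s)-f^{(k)}(t)|\le L|s-t|^{\gamma-k},$$

where $k$ is the largest integer strictly below $\gamma$. This is a compact, convex, symmetric and translation invariant subset of $C(\mathbb T)$. We write $\|\cdot\|$ for the sup-norm.

A design is *fixed* if the $X_i$ are nonrandom. It is *sequential* if $X_i$ is a measurable function of $Y_1,\dots,Y_{i-1}$ and possibly of an independent randomization. In both cases the sample size is $n$. For a threshold $c$, always assumed to satisfy $0<c<\min(a,B)$, let

$$\beta_n^{\rm seq}(c)=\inf\ \sup_{f\in\Sigma}\ \frac1n\log P_f\big(\|\hat f_n-f\|>c\big), \tag{2}$$

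with the infimum over all sequential designs and all estimators $\hat f_n$. Define $\beta_n^{\rm fix}(c)$ in the same way with fixed designs.

The criterion is due to Korostelev (1996). He found its limit for Gaussian noise and the design $i/n$; for Lipschitz functions the limit is $-c^3/(3L\sigma^2)$. He removed edge effects by observing $f$ on the whole line. We use periodicity instead, because a design problem needs a finite budget. Non-Gaussian noise was treated by Korostelev and Leonov (1996) for small $c$, and by Korostelev and Spokoiny (1996) for fixed $c$ in Lipschitz regression at a point. Puhalskii and Spokoiny (1998) developed a general theory of such risks. In the regression models of these papers the design is given. Our fixed-design formulas are of the same kind as theirs and are included for comparison.

We ask how far these exponents can be improved by choosing the design. The traditional risks suggest that there is little to gain. Sequential design does not improve the minimax rate over Hölder classes [Castro, Willett and Nowak (2005)] or the exact quadratic risk over Sobolev classes [Golubev (1992)], although it helps for spatially inhomogeneous functions [Bull (2013)].

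Error exponents under sequential design have been studied for finitely many decisions. With two simple hypotheses nothing is gained [Hayashi (2009)]. Nitinawarat, Atia and Veeravalli (2013) showed that a gain is possible with three, and gave general upper and lower bounds, leaving the exact exponent open. For best-arm identification, Komiyama, Tsuchiya and Honda (2022) expressed the minimax exponent as a limit of multistage optimization problems. We know of no earlier evaluation of (2).

In Section 2 we find the limit of (2) explicitly for $\gamma\le1$. Section 3 gives a variational formula for all $\gamma$ and shows that the Gaussian law is the only one, among those considered, for which sequential design gains nothing. Section 4 measures the gain as $c\to0$ for two families of noise densities. Section 5 contains some comments.

## 2. Sequential minimaxity over Lipschitz classes

Put

$$A(y,u)=\tfrac12\big(\varphi(y+u)+\varphi(y-u)\big).$$

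This function is jointly convex, even in each argument and nondecreasing in $|u|$. Also $A(y,u)\ge\varphi(y)\ge\varphi(0)$. For $t\in\mathbb T$, let $|t|$ be the distance to $0$.

**THEOREM 1.** *Let $0<\gamma\le1$ and $g_c(t)=(c-L|t|^\gamma)_+$. Then*

$$\lim_{n\to\infty}\beta_n^{\rm fix}(c)=\int_{\mathbb T}\log\left[\int_{\mathbb R}\exp\{-A(y,g_c(t))\}\,dy\right]dt, \tag{3}$$

$$\lim_{n\to\infty}\beta_n^{\rm seq}(c)=\log\int_{\mathbb R}\exp\left\{-\int_{\mathbb T}A(y,g_c(t))\,dt\right\}dy. \tag{4}$$

Thus sequential design moves the integration over $t$ into the exponent. The proof takes five lemmas, of which the first four hold for every $\gamma>0$.

For a bounded random variable $U$ and a number $u$, define

$$\Psi(U)=-\log\int\exp\{-EA(y,U)\}\,dy,\qquad H(u)=-\log\int e^{-A(y,u)}\,dy.$$

Here $H(u)$ is the Bhattacharyya distance between $p(\cdot-u)$ and $p(\cdot+u)$. It is positive for $u\neq0$ and finite for $|u|<a$. In the latter case $q_u(y)=\exp\{H(u)-A(y,u)\}$ is an even probability density.

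**LEMMA 1.** *Let $U,V$ be bounded random variables on a common space.*

(i) *$\Psi((1-s)U+sV)$ is convex in $s$. If $|U|\le|V|$, then $\Psi(U)\le\Psi(V)$.*

(ii) *$\int\exp\{-EA(y-V,U)\}\,dy\le e^{-\Psi(U)}$.*

(iii) *If $|U|\le c$, then $\Psi(U)\ge EH(U)$. Equality implies that $q_U$ is almost surely one and the same density.*

PROOF. We use the theorem of Prékopa (1973): if $W$ is convex on $\mathbb R^2$, then $\int e^{-W(y,s)}dy$ is log-concave in $s$. This gives the convexity in (i). The monotonicity is inherited from $A$.

For (ii), take $W(y,s)=EA(y-sV,U)$. Since $W(-y,-s)=W(y,s)$, the integral is even and log-concave in $s$, so it is largest at $s=0$.

For (iii), Jensen's inequality gives

$$e^{EH(U)-\Psi(U)}=\int e^{E\log q_U(y)}\,dy\le\int Eq_U(y)\,dy=1.$$

Equality forces $q_U(y)=Eq_U(y)$ almost surely for almost every $y$, and Fubini's theorem completes the proof. □

Let $\mathcal G_c=\{g\in\Sigma:\|g\|=c\}$, and set

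$$F(c)=\inf_{g\in\mathcal G_c}\int_{\mathbb T}H(g(t))\,dt,\qquad S(c)=\inf_G\ \sup_{x\in\mathbb T}\Psi(G(x)), \tag{5}$$

where $G$ runs over random elements of $\mathcal G_c$. The constant function $c$ shows that both quantities are at most $H(c)$. Rescaling and Lemma 1(i) show that both are nondecreasing in $c$.

We also need a regularization. For $M\ge1$ let $\varphi_M(y)=\inf_z\{\varphi(z)+M|y-z|\}$. This function is even, convex and $M$-Lipschitz, and $e^{-\varphi_M}$ is integrable. Moreover $\varphi_M\uparrow\varphi$ as $M\to\infty$. Define $A_M,\Psi_M,H_M$ from $\varphi_M$. Parts (i) and (ii) of Lemma 1 remain true for them.

**LEMMA 2.** *The infima in* (5) *are attained and are continuous in $c$. For every $\varepsilon>0$ the following hold.*

(i) *For some $c''\in(c,\min(a,B))$ there is a random element $G$ of $\mathcal G_{c''}$, taking finitely many values, with $\sup_x\Psi(G(x))\le S(c)+\varepsilon$.*

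(ii) *There is an $M$ such that*

$$\sup_x\Psi_M(G(x))>S(c)-\varepsilon,\qquad\int H_M(g(t))\,dt>F(c)-\varepsilon$$

*for all random $G\in\Sigma$ with $\|G\|\ge c$ and all $g\in\Sigma$ with $\|g\|\ge c$.*

PROOF. The laws on $\mathcal G_c$ form a weakly compact set. By dominated convergence, $\Psi_M(G(x))$ is continuous in the law of $G$ and increases to $\Psi(G(x))$. Hence $\sup_x\Psi(G(x))$ is lower semicontinuous and attains its infimum.

The sets of laws on which $\sup_x\Psi_M(G(x))>S(c)-\varepsilon$ are open, increase with $M$ and cover the compact set. So one of them is the whole set. The case $\|G\|\ge c$ follows by passing to $cG/\|G\|$. The same argument on $\mathcal G_c$ applies to $F$. This proves attainment and (ii).

Next fix $c<b<b'<\min(a,B)$ and $0<\theta<1$. Given $G\in\mathcal G_c$, round it to a point $\tilde G$ of a finite net of $\mathcal G_c$ with $\|\tilde G-G\|\le\theta(b'-b)$. Put

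$$G'=(1-\theta)\tilde G\pm\theta b,$$

with the plus sign if $\max\tilde G=c$ and the minus sign otherwise. Then $G'$ takes finitely many values, all in $\mathcal G_{c+\theta(b-c)}$. Also $G'=(1-\theta)G+\theta V$ with $\|V\|\le b'$. By Lemma 1(i),

$$\Psi(G'(x))\le\Psi(G(x))+\theta H(b').$$

This proves (i) and gives $S(c+\theta(b-c))\le S(c)+\theta H(b')$. Taking $G$ nonrandom and integrating in $x$ gives the same inequality for $F$. Together with monotonicity, these inequalities imply continuity. □

The next lemma constructs the design. It applies exponential weighting [see Cesa-Bianchi and Lugosi (2006), Chapter 2] to pairs of regression functions, in the manner of Blackwell's (1956) approachability argument. Online learning was used to design experiments with a stopping rule by Degenne, Koolen and Ménard (2019).

**LEMMA 3.** *We have $\limsup\beta_n^{\rm seq}(c)\le-S(c)$ and $\limsup\beta_n^{\rm fix}(c)\le-F(c)$. The second bound is achieved with $X_i=i/n$.*

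PROOF. Fix $c'\in(0,c)$ and $\varepsilon>0$, and take $M$ from Lemma 2(ii) applied at $c'$. Let $\delta=\min(c-c',\varepsilon/M)$. Let $\mathcal N\subset\Sigma$ be a finite $\delta$-net containing the constants $\pm B$.

List the pairs $(f_j,f_j')$, $j=1,\dots,N$, of elements of $\mathcal N$ at distance at least $2c'$. Put $\bar f_j=(f_j+f_j')/2$ and $g_j=(f_j-f_j')/2$, so that $g_j\in\Sigma$ and $\|g_j\|\ge c'$. Define

$$l_j(x,y)=\tfrac12\big[\varphi_M(y-f_j(x))+\varphi_M(y-f_j'(x))\big]=A_M\big(y-\bar f_j(x),g_j(x)\big).$$

*The estimator.* Let

$$\Lambda(f)=\sum_{i=1}^n\varphi_M(Y_i-f(X_i)),\qquad\Lambda_*=\min_j\sum_{i=1}^nl_j(X_i,Y_i).$$

The set $\mathcal C=\{f\in\mathcal N:\Lambda(f)<\Lambda_*\}$ contains no listed pair, so its diameter is less than $2c'$. Let $f_n^*(t)$ be the midrange of $\{f(t):f\in\mathcal C\}$, or $0$ if $\mathcal C$ is empty. Then $f_n^*$ is within $c'$ of every member of $\mathcal C$.

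Let $f\in\Sigma$, and choose $\tilde f\in\mathcal N$ within $\delta$ of it. If $\|f_n^*-f\|>c$, then $\tilde f\notin\mathcal C$, and therefore

$$\sum_i\varphi(Y_i-f(X_i))\ge\Lambda(\tilde f)-n\varepsilon\ge\Lambda_*-n\varepsilon.$$

For any nonrandomized design, $\Lambda_*$ is a function of the responses alone, and we obtain

$$\sup_{f\in\Sigma}P_f(\|f_n^*-f\|>c)\le e^{n\varepsilon}\int_{\mathbb R^n}e^{-\Lambda_*}\,dy_1\cdots dy_n. \tag{6}$$

*The equidistant design.* If $X_i=i/n$, the integral in (6) is at most

$$\sum_j\exp\Big\{-\sum_iH_M(g_j(i/n))\Big\}\le\exp\{-n(F(c')-\varepsilon)+o(n)\}.$$

*The sequential design.* Put $\eta=n^{-1/2}$. At step $i$ form the probability weights

$$w_{ij}=\frac1{W_{i-1}}\exp\Big\{-\eta\sum_{s<i}l_j(X_s,Y_s)\Big\},$$

where $W_{i-1}$ is the normalizing sum. Let

$$Z_i(x)=\int\exp\Big\{-\sum_jw_{ij}\,l_j(x,y)\Big\}\,dy.$$

By Lemma 1(ii), $Z_i(x)\le\exp\{-\Psi_M(G(x))\}$, where $G=g_j$ with probability $w_{ij}$. By the choice of $M$, the inequality

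$$Z_i(x)<e^{-S(c')+\varepsilon} \tag{7}$$

holds for some $x$. Since $Z_i$ is continuous, it holds on an open set. Let $X_i$ be the first point of a fixed dense sequence that satisfies (7).

The numbers $l_j(x,y)$ lie within $MB$ of $\varphi_M(y)$. Hoeffding's lemma therefore gives

$$\log\frac{W_i}{W_{i-1}}\le-\eta\sum_jw_{ij}\,l_j(X_i,Y_i)+\frac{\eta^2M^2B^2}2.$$

Sum over $i$, and use $W_0=N$ and $W_n\ge e^{-\eta\Lambda_*}$. For every sequence of responses,

$$\Lambda_*\ge\sum_i\sum_jw_{ij}\,l_j(X_i,Y_i)-\sqrt n\,\big(\log N+M^2B^2/2\big).$$

Insert this in (6) and integrate in the order $y_n,\dots,y_1$. Both $w_{ij}$ and $X_i$ depend only on $y_1,\dots,y_{i-1}$, so each integration contributes a factor bounded by (7). The integral is thus at most $\exp\{-n(S(c')-\varepsilon)+O(\sqrt n)\}$.

Letting $\varepsilon\to0$ and $c'\uparrow c$ proves both bounds. □

**LEMMA 4.** *We have $\liminf\beta_n^{\rm seq}(c)\ge-S(c)$ and $\liminf\beta_n^{\rm fix}(c)\ge-F(c)$.*

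PROOF. Let $c<c''<\min(a,B)$, and let $G$ take the values $g_1,\dots,g_r\in\mathcal G_{c''}$ with probabilities $w_j>0$. Suppose that a design satisfies $\sum_i\Psi(G(X_i))\le nv$ for every sequence of responses; here $\Psi(G(X_i))$ is the function $x\mapsto\Psi(G(x))$ evaluated at $X_i$. We show that for any estimator

$$\max_{j,\pm}P_{\pm g_j}\big(\|\hat f_n\mp g_j\|>c\big)\ge\frac1{4r}\,e^{-nv-C\sqrt n}. \tag{8}$$

In this proof, $C$ denotes constants that depend only on $p$, $c''$ and $w_1,\dots,w_r$.

Let $Q$ be the law obtained by running the design with $Y_i$ drawn, given the past, from the even density

$$\bar q_x(y)=\exp\{\Psi(G(x))-EA(y,G(x))\},\qquad x=X_i.$$

Where $\bar q_x(y)>0$, put $\lambda_j^\pm(x,y)=\log[\bar q_x(y)/p(y\mp g_j(x))]$.

These functions have uniformly bounded second moments under $\bar q_x$. To see this, write $s=EA(y,G(x))-\varphi(0)$, so that $s\ge\varphi(y)-\varphi(0)\ge0$. We have

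$$0\le\varphi(y\mp g_j(x))-\varphi(0)\le2s/w_j,\qquad0\le\Psi(G(x))\le H(c'').$$

Hence $(\lambda_j^\pm)^2\bar q_x\le C(1+s)^2e^{-s}\le Cp(y)^{1/2}$, which is integrable.

Because $p$ and $\bar q_x$ are even, the mean $K_j(x)=\int\lambda_j^\pm\bar q_x\,dy$ does not depend on the sign. The identity $\sum_jw_j(\lambda_j^++\lambda_j^-)/2=\Psi(G(x))$ then gives $\sum_jw_jK_j(x)=\Psi(G(x))$. So on every sample path some $j$ satisfies $\sum_iK_j(X_i)\le nv$. For this $j$, the estimator is farther than $c$ from at least one of $g_j$ and $-g_j$.

Under $Q$, the $2r$ sums $\sum_i[\lambda_j^\pm(X_i,Y_i)-K_j(X_i)]$ are martingales with variance at most $Cn$. By Chebyshev's inequality, with probability at least $1/2$ they are all below $C\sqrt n$. Consequently one of the $2r$ events

$$\Big\{\|\hat f_n\mp g_j\|>c,\ \ \sum_i\lambda_j^\pm(X_i,Y_i)\le nv+C\sqrt n\Big\}$$

has $Q$-probability at least $1/(4r)$. The sum in this event is the log-likelihood ratio of $Q$ to $P_{\pm g_j}$, so (8) follows by a change of measure.

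For sequential designs, take $G$ from Lemma 2(i) and $v=S(c)+\varepsilon$, and let $\varepsilon\to0$.

For a fixed design, let $g$ attain $F(c'')$. Averaging over $t$ shows that some translate satisfies $\sum_iH(g(X_i-t))\le nF(c'')$. Apply (8) with $r=1$ and let $c''\downarrow c$. □

To evaluate $S(c)$ we need one design point that works for all values of $y$ at once. The following lemma supplies it. The decomposition into triangles in its proof is the one familiar from Pólya's criterion.

**LEMMA 5.** *For every random point $\tau$ of $\mathbb T$ there is an $x\in\mathbb T$ such that*

$$E\,\kappa(|x-\tau|)\ge\int_{\mathbb T}\kappa(|t|)\,dt$$

*for all continuous, convex, nonincreasing functions $\kappa$ on $[0,1/2]$. This $x$ lies in the support of $\tau$.*

PROOF. Let $\chi(t)=\frac12(\frac12-|t|)^2$. On $\mathbb T$ we have $\chi''=1-\delta_0$ in the sense of distributions. Thus, for $0<h\le1/2$,

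$$\chi(t+h)+\chi(t-h)-2\chi(t)=h^2-(h-|t|)_+.$$

Let $x$ maximize $E\chi(x-\tau)$. Second differences at a maximum are nonpositive, so for every such $h$,

$$E(h-|x-\tau|)_+\ge h^2=\int_{\mathbb T}(h-|t|)_+\,dt.$$

In particular, $x$ lies in the support of $\tau$. Every admissible $\kappa$ can be written as $\kappa(s)=\kappa(1/2)+\int_{(0,1/2]}(h-s)_+\,\nu(dh)$ with a positive measure $\nu$. Integrating the last display against $\nu$ proves the lemma. □

PROOF OF THEOREM 1. By Lemmas 3 and 4 the two limits are $-F(c)$ and $-S(c)$. We have $g_c\in\mathcal G_c$. If $g\in\mathcal G_c$ and $\tau$ is the first point of $[0,1)$ with $|g(\tau)|=c$, then $|g(t)|\ge g_c(t-\tau)$ for all $t$. This gives (3).

Now let $G$ be random, and apply Lemma 5 to the corresponding $\tau$. If $|y|<a-c$, the function $\kappa(s)=A(y,(c-Ls^\gamma)_+)$ is admissible, because $\gamma\le1$. Hence

$$EA(y,G(x))\ge EA(y,g_c(x-\tau))\ge\int_{\mathbb T}A(y,g_c(t))\,dt.$$

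If $|y|>a-c$, the middle term is infinite, since $x$ lies in the support of $\tau$. So the inequality holds for almost every $y$, and $-S(c)$ is at most the right-hand side of (4). Equality is attained by $G=g_c(\cdot-\tau)$ with $\tau$ uniform on $\mathbb T$. □

## 3. Sequential minimaxity over Hölder classes

We now allow any $\gamma>0$. Put $m(c)=P(|\xi_1|>a-c)$, which is zero if $a=\infty$.

**THEOREM 2.** *For all $\gamma,L,B>0$ and $0<c<\min(a,B)$,*

$$\lim_{n\to\infty}\beta_n^{\rm fix}(c)=-F(c),\qquad\lim_{n\to\infty}\beta_n^{\rm seq}(c)=-S(c),$$

*and*

$$\max\{F(c),\,-\log(1-m(c))\}\le S(c)\le H(c). \tag{9}$$

*Moreover, $S(c)=F(c)$ if and only if $p$ is Gaussian.*

PROOF. The limits follow from Lemmas 3 and 4, and $S(c)\le H(c)$ was noted after (5). By Lemma 1(iii),

$$\sup_x\Psi(G(x))\ge\int_{\mathbb T}EH(G(x))\,dx\ge F(c). \tag{10}$$

Choose $g$ in the support of $G$ and $x$ with $|g(x)|=c$. Then $EA(y,G(x))$ is infinite for $|y|>a-c$ and is at least $\varphi(y)$ elsewhere. Hence $\Psi(G(x))\ge-\log(1-m(c))$, and (9) is proved.

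If $p$ is Gaussian with variance $\sigma^2$, then $\Psi(U)=EU^2/(2\sigma^2)=EH(U)$. A uniform random translate of a minimizer for $F(c)$ gives $S(c)\le F(c)$.

Suppose now that $p$ is not Gaussian. We prove $S(c)>F(c)$ in three steps.

*Step 1. There is an $\omega\ne0$ such that $q_u=q_v$ implies $\cos\omega u=\cos\omega v$.* This is trivial unless $q_u=q_v$ for some $|u|>|v|$. In that case $a=\infty$, because otherwise the two supports would differ. The equality $q_u=q_v$ then says that $A(y,u)-A(y,v)$ is constant in $y$.

Let $\rho=\varphi''$, a positive measure. Twice this constant difference is the convolution of $\rho$ with the trapezoid $(|u|-|y|)_+-(|v|-|y|)_+$. Hence $\rho$ has uniformly bounded mass on unit intervals and is a tempered distribution.

If the Fourier transform $\hat\rho$ were supported at $0$, then $\rho$ would be a polynomial. By the bound on its mass it would be constant, and $p$ would be Gaussian. So the support of $\hat\rho$ contains some $\omega\ne0$. For any pair with $q_u=q_v$, differentiating the constant difference twice gives $(\cos\zeta u-\cos\zeta v)\hat\rho(\zeta)=0$. The multiplier must vanish on the support of $\hat\rho$, and in particular at $\omega$.

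*Step 2. $H$ is strictly convex on $(-a,a)$.* It is convex by Lemma 1(i). Suppose it is affine on a nondegenerate interval, and let $u,v$ lie in that interval. Joint convexity of $A$ gives

$$q_{(u+v)/2}\Big(\frac{y+z}2\Big)\ge\sqrt{q_u(y)q_v(z)}.$$

As in the usual proof of the Prékopa–Leindler inequality, substitute the quantile functions $y(s)$ and $z(s)$ of $q_u$ and $q_v$. They are continuously differentiable, with $q_u(y)y'=q_v(z)z'=1$. Therefore

$$1\ge\int_0^1q_{(u+v)/2}\Big(\frac{y+z}2\Big)\frac{y'+z'}2\,ds\ge\int_0^1\frac{y'+z'}{2\sqrt{y'z'}}\,ds.$$

This forces $y'=z'$. Both medians are zero, so $q_u=q_v$. By Step 1, $\cos\omega u$ is then constant on the interval, which is impossible.

*Step 3.* Assume that $S(c)=F(c)$. Let $G$ attain $S(c)$, and let $\Gamma$ be its support. The function $EH(G(x))$ is continuous and at most $\Psi(G(x))\le F(c)$. By (10),

$$EH(G(x))=\Psi(G(x))=F(c)\quad\text{for all }x. \tag{11}$$

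By Lemma 1(iii) and Step 1, $\cos\omega G(x)$ is almost surely constant for each $x$. By continuity, $\cos\omega g(x)$ is the same for all $g\in\Gamma$.

The function $c(1-\theta\sin^2\pi t)$ lies in $\mathcal G_c$ for small $\theta>0$, so $F(c)<H(c)$. By (11), $\Gamma$ therefore contains a nonconstant function $g_0$. Choose an arc $[x_0,x_2]$ on which $\omega g_0$ avoids $\pi\mathbb Z$ and for which $g_0(x_0)\ne g_0(x_2)$. Choose $x_1$ on this arc so that $g_0(x_1)$ is the mean of the two end values.

For each $g\in\Gamma$, the function $\omega g$ stays within one interval $(j\pi,(j+1)\pi)$ on the arc. Hence $g=\pm g_0+\text{const}$ there. So $G(x_1)$ is almost surely the midpoint of the distinct numbers $G(x_0)$ and $G(x_2)$. Step 2 gives

$$2EH(G(x_1))<EH(G(x_0))+EH(G(x_2)),$$

which contradicts (11). □

EXAMPLE. Let $\gamma=1$ and $c\le L/2$. For Gaussian noise,

$$S(c)=F(c)=\frac{c^3}{3L\sigma^2},$$

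so no sequential design improves Korostelev's constant. For noise uniform on $[-1,1]$ we have $m(c)=c$ and $H(c)=-\log(1-c)$. Then (9) and (3) give

$$S(c)=-\log(1-c),\qquad F(c)=\frac2L\big[c+(1-c)\log(1-c)\big].$$

As $c\to0$, these behave like $c$ and $c^2/L$. By (9), the formula for $S(c)$ holds for all $\gamma$ and $L$.

## 4. The gain for small thresholds

In this section $c\to0$ with $p,\gamma,L,B$ fixed. For any $\gamma$, let $g_c$ be the unique minimizer of $\int g^2$ over the compact convex set $\{g\in\Sigma:g(0)=c\}$, and put $J=J(c)=\int g_c^2$. This is the periodic form of the optimal recovery problem in Korostelev (1996). For $\gamma\le1$ its solution is the function of Theorem 1. Translation, a change of sign and rescaling show that $\|g_c\|=c$ and $J=\min_{\mathcal G_c}\int g^2$.

We shall use

$$J\asymp c^{2+1/\gamma},\qquad\int g_c^4\asymp c^2J. \tag{12}$$

The upper bounds follow from a smooth bump of height $c$ and width of order $c^{1/\gamma}$, and from $|g_c|\le c$. For the lower bounds, a compactly supported kernel that reproduces polynomials of degree $k$ gives $c\le Ch^{-1/r}\|g_c\|_r+Ch^\gamma$ for $r=2,4$. Take $h$ to be a small multiple of $c^{1/\gamma}$.

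Write $E_\xi$ for expectation over $\xi\sim p$, and let $I$ be the Fisher information of $p$. Put $\ell(y,u)=A(y,u)-\varphi(y)\ge0$ for $|y|<a$. Then

$$e^{-\Psi(U)}=E_\xi\exp\{-E\,\ell(\xi,U)\}, \tag{13}$$

where the inner expectation is over $U$ only.

**THEOREM 3.** *Suppose that $\varphi\in C^2(\mathbb R)$ and $\varphi''$ is bounded. Put $v=\operatorname{Var}\varphi''(\xi)$. Then, for every $\gamma>0$,*

$$F(c)\sim\frac{IJ}2,\qquad S(c)-F(c)=\Big(\frac v8+o(1)\Big)\int_{\mathbb T}g_c^4(t)\,dt.$$

PROOF. We have $0\le\ell(y,u)\le Cu^2$, and $\ell(y,u)/u^2\to\varphi''(y)/2$ as $u\to0$. Integration by parts gives $E_\xi\varphi''(\xi)=I$. For $0\le Z\le z$ and small $z$,

$$-\log Ee^{-Z}=EZ-\tfrac12\operatorname{Var}Z+O(z^3).$$

Put $D(u)=E_\xi\ell(\xi,u)$. By (13) and dominated convergence,

$$H(u)\sim\frac{Iu^2}2,\qquad H(u)=D(u)-\Big(\frac v8+o(1)\Big)u^4,\qquad\Psi(U)=ED(U)+O\big((EU^2)^2\big).$$

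The first relation gives $F(c)\sim IJ/2$. Since $J=o(c^2)$, the other two give

$$\Psi(U)=EH(U)+\frac v8EU^4+o(c^2J), \tag{14}$$

uniformly over $|U|\le c$ with $EU^2\le2J$.

Let $G_1$ be a uniform random translate of a minimizer for $F(c)$. Then $EG_1(x)^2\le(1+o(1))J$, and (14) yields

$$S(c)\le F(c)+\frac v8E\!\int G_1^4+o(c^2J).$$

In particular $S(c)\sim IJ/2$. Let $G_2$ attain $S(c)$. From $EH(G_2(x))\le S(c)$ we get $EG_2(x)^2\le(1+o(1))J$ uniformly in $x$. Integrating (14) over $x$ yields

$$S(c)\ge F(c)+\frac v8E\!\int G_2^4+o(c^2J).$$

It remains to show that $E\int G^4=\int g_c^4+o(c^2J)$ for $G=G_1,G_2$. After a random translation and change of sign we may assume $G(0)=c$. Since $g_c$ is the point of least $L_2$-norm in a convex set containing $G$,

$$E\|G-g_c\|_2^2\le E\|G\|_2^2-J=o(J).$$

Now use $|G^4-g_c^4|\le2c^2|G-g_c|\,|G+g_c|$ and the Cauchy–Schwarz inequality. The theorem follows from (12). □

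For a symmetric location family, $v/I^2$ is the squared statistical curvature of Efron (1975). In the Lipschitz case Theorem 3 reads

$$\frac{S(c)}{F(c)}=1+\frac{3v}{20I}\,c^2+o(c^2).$$

The same curvature governs second-order large-deviation efficiency in parametric problems [Fu (1982)].

For bounded noise the gain can be of first order.

**THEOREM 4.** *Let $p(y)=p(0)(1-y^2)^{\alpha-1}$ on $(-1,1)$, where $\alpha\ge1$. Then $m(c)\sim2^\alpha p(0)c^\alpha/\alpha$. If $\alpha>2$, then $I<\infty$ and $F(c)\sim IJ/2$. Furthermore:*

(i) *if $\alpha<2+1/\gamma$, then $S(c)\sim m(c)$ and $S(c)/F(c)\to\infty$;*

(ii) *if $\alpha>2+1/\gamma$, then $S(c)\sim F(c)$;*

(iii) *if $\alpha=2+1/\gamma$ and $\gamma\le1$, then $S(c)\sim m(c)+IJ/2$.*

PROOF. The relation for $m(c)$ follows by integration. For $|y|+|u|<1$,

$$\ell(y,u)=-\frac{\alpha-1}2\left[\log\Big(1-\frac{u^2}{(1-y)^2}\Big)+\log\Big(1-\frac{u^2}{(1+y)^2}\Big)\right].$$

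This is convex in $u^2$. Hence, for $|u|\le c$ and $|y|<1-c$,

$$\frac{u^2}2\varphi''(y)\le\ell(y,u)\le\frac{u^2}{c^2}\,\ell(y,c). \tag{15}$$

Put

$$d(c)=E_\xi\big[\ell(\xi,c);\,|\xi|<1-c\big]=-(\alpha-1)\int_c^{2-c}\log\Big(1-\frac{c^2}{z^2}\Big)p(1-z)\,dz.$$

Here $p(1-z)\le Cz^{\alpha-1}$. The range $z\le2c$ contributes $O(c^\alpha)$. On the remaining range the logarithm is at most $2c^2/z^2$ in absolute value. Thus $d(c)=O(c^\alpha\log(1/c))$ if $\alpha\le2$. If $\alpha>2$, then $I=E_\xi\varphi''(\xi)<\infty$, and $d(c)\sim Ic^2/2$ by dominated convergence.

By (13), $1-e^{-H(c)}\le m(c)+d(c)$. For $\alpha>2$, this bound and Fatou's lemma give $H(c)\sim Ic^2/2$, and so $F(c)\sim IJ/2$. For $\alpha\le2$, a bump of width of order $c^{1/\gamma}$ gives $F(c)\le Cc^{1/\gamma}H(c)=o(c^\alpha)$.

Let $G$ be a uniform random translate of $g_c$, and put $\bar S=\Psi(G(0))$. Then $S(c)\le\bar S$, with equality for $\gamma\le1$ by Theorem 1. By (13),

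$$1-e^{-\bar S}=m(c)+R,\qquad R=E_\xi\Big[1-\exp\Big\{-\int\ell(\xi,g_c(t))\,dt\Big\};\ |\xi|<1-c\Big].$$

The upper bound in (15) gives $R\le Jd(c)/c^2$, which is $o(c^\alpha)$ for $\alpha\le2$. For $\alpha>2$, this bound, the lower bound in (15) and Fatou's lemma give $R\sim IJ/2$. This proves (iii).

In view of (12), it also shows that $\bar S\sim m(c)$ in case (i) and $\bar S\sim IJ/2$ in case (ii). The matching lower bounds for $S(c)$ are in (9). Finally, in case (i) the estimates above give $F(c)=o(c^\alpha)$. □

EXAMPLE. Let $\gamma=1$ and $\alpha>2$. For fixed designs, $c^{-3}F(c)\to I/(3L)$, which is the constant of Korostelev and Leonov. For sequential designs this limit persists when $\alpha>3$. It becomes infinite when $2<\alpha<3$, although $I$ is finite. For the biweight density, $\alpha=3$, we have $I=10$ and

$$\lim_{c\to0}\lim_{n\to\infty}c^{-3}\beta_n^{\rm fix}(c)=-\frac{10}{3L},\qquad\lim_{c\to0}\lim_{n\to\infty}c^{-3}\beta_n^{\rm seq}(c)=-\frac{10}{3L}-\frac52.$$

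## 5. Discussion

The special role of the Gaussian law can be explained as follows. Under a fixed design, the data most likely to confuse $g$ with $-g$ have density $q_{g(t)}$ at the point $t$. For Gaussian noise $q_u=p$ for all $u$, so these data do not reveal where $g$ is large. For other noises they do, and further observations can be sent there. The auxiliary law that yields the lower bound in (4) uses the same density at every design point, and so gives the design nothing to react to.

Korostelev (1996) compared his exponent with that for a constant regression function and obtained an equivalent number of observations. Here the exponent for a constant function is $H(c)$, so the equivalent number is $nS(c)/H(c)$. In the Gaussian example of Section 3 it remains $2cn/(3L)$. For uniform noise it equals $n$: to exponential order, the whole function is estimated as reliably as a single location parameter. For every bounded noise satisfying our assumptions, (9) keeps $S(c)$ above a positive number that does not depend on $\gamma$ or $L$.

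Periodicity was not used in proving $\lim\beta_n^{\rm seq}(c)=-S(c)$ or $-\log(1-m(c))\le S(c)\le H(c)$. These statements hold, with the same proofs, for any compact, convex, symmetric class of continuous functions on a compact metric space, provided the class is bounded by $B$ and contains the constants $\pm B$. This includes Hölder classes on $[0,1]^d$. The closed form (4) does rely on the circle, through Lemma 5.

We have no general closed form for $S(c)$ when $\gamma>1$, and the constant in the critical case of Theorem 4 is not determined there. Symmetry and log-concavity of $p$ are used in Lemma 1(ii), and symmetry is used again in Lemma 4; we make no claim for other densities. Finally, the procedure of Lemma 3 depends on $p$, $c$ and $\Sigma$ and works with a net of $\Sigma$. It shows that the exponent can be approached, but it is not a practical algorithm.
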